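\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hearts}{\heartsuit}
\newcommand{\FL}{\mathbf{F}}
\newcommand{\FV}{\mathsf{FV}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lO}{\mathcal{O}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_y}

\begin{document}

\title{Coalgebraic Satisfiability Checking without Automata or Games}
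\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coalgebraic $\mu$-calculus is a common generalization of fixpoint logics over relational, weighted, probabilistic and game-based systems. Hausmann and Schr\"oder have shown that for any set functor and any choice of monotone predicate liftings, its satisfiability problem is in \ExpTime{} provided that the strict one-step satisfiability problem is. Their proof uses determinization of parity automata, several parity games, and the computation of nested fixpoints. We give a short, self-contained proof of the same theorem that needs none of these tools, and that likewise covers unguarded formulae and modalities of any finite arity. Its core is an elementary selection argument showing that the ordinals which certify truth of a formula can be replaced with natural numbers of polynomially many bits. Satisfiability is then decided by type elimination. The polynomial in the exponent of the running time is larger than for the original algorithm.
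\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The modal $\mu$-calculus~\cite{Kozen83} describes the behaviour of transition systems by means of least and greatest fixpoints. It has variants whose modalities count successors, compare probabilities, or refer to the powers of players in a game. The \emph{coalgebraic $\mu$-calculus}~\cite{CKP11} treats all of these at once, taking as parameters a set functor, which fixes the type of systems, and monotone predicate liftings, which interpret the modalities.

Hausmann and Schr\"oder~\cite{HS24} have reduced satisfiability checking in this framework to a problem that involves just one layer of modalities and no fixpoints. Their main theorem~\cite[Theorem~6.5]{HS24} says that if this \emph{strict one-step satisfiability problem} is in \ExpTime, then so is satisfiability in the full logic. The proof determinizes a parity automaton that tracks formulae, and builds from it a satisfiability game of doubly exponential size. This game is related to the semantics via tableaux, a model checking game and history-free determinacy, and is then solved in singly exponential time by evaluating a nested fixpoint.

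The purpose of this paper is to prove the same theorem (Theorem~\ref{thm:exptime}) directly from the semantics. We add no assumptions on the functor or the modalities, and formulae need be neither guarded nor clean. The proof uses only the Knaster--Tarski theorem and elementary facts about ordinals. It does not involve automata, games, or even infinite paths.

We start from the familiar fact that truth of a formula can be certified by annotating states with tuples of ordinals, subject to local inequalities. The difficulty is to bound these ordinals. To do so, we arrange the ordinals occurring at a state in a list, and select for each order pattern of annotation and list one representative whose list is lexicographically least. There are only exponentially many patterns. Transitions are redirected to the representatives, and each redirected transition induces a monotone map between two finite sets of ordinals. The one substantial observation (Lemma~\ref{lem:cycle}) is that no cycle of such maps increases any element. This allows us to replace the ordinals with numbers of polynomially many bits. Only exponentially many annotations then remain, and it suffices to discard repeatedly those that fail a one-step satisfiability test.

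Our algorithm is meant to serve the proof. We do not recover the finer bounds in terms of alternation depth that are also given in~\cite{HS24}, nor on-the-fly solving; see Remark~\ref{rem:bounds}.

\para{Overview of the material}
Section~\ref{sec:prelims} fixes the setting. In Section~\ref{sec:ranks}, we show that a formula is satisfiable iff it has a \emph{ranked model}. Section~\ref{sec:compression} contains the selection argument that makes ranks small. In Section~\ref{sec:alg}, we present the elimination algorithm and derive the upper bound.

\para{Related Work}
Before~\cite{HS24} and its conference version~\cite{HS19}, C\^irstea et al.~\cite{CKP11} obtained an \ExpTime{} bound for guarded formulae, assuming suitable modal tableau rules. Fontaine et al.~\cite{FLV10} proved an exponential model property, and a doubly exponential time bound that does not require such rules. These works follow the automata-theoretic approach to the relational $\mu$-calculus, surveyed in~\cite{HP22}, which rests on (history-)determinization of word automata. The Safraless procedure of Kupferman and Vardi~\cite{KV05} works with exponentially bounded ranks, as we do. It removes determinization from the algorithm but still uses it to justify the bound on ranks. Indeed, all earlier proofs known to us of an exponential bound on ranks or on model size for the full $\mu$-calculus use a construction of this kind, possibly in the form of a tableau system with names (e.g.~\cite{Stirling13}). Section~\ref{sec:compression} replaces this step.

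The other two parts of our proof adapt known techniques. Ranked models are a version of the signatures of Streett and Emerson~\cite{SE89} and of Kozen's well-annotations~\cite{Kozen88}; see also progress measures~\cite{Jurdzinski00}. Type elimination is due to Pratt~\cite{Pratt79}, and has been combined with strict one-step satisfiability by Kupke et al.~\cite{KPS22} for fixpoint-free logics with global assumptions.

The closest precursor of Section~\ref{sec:compression} is Kozen's finite model theorem~\cite{Kozen88}. It also selects minimal annotated states, but does so by a well-quasi-order argument that does not give an exponential bound. Distinguishing states by the relative order of their ordinals is a device used by Ben-Amram~\cite{BenAmram10} to construct ranking functions for size-change termination. Listing objects by age, and keeping the older one when two of them merge, is an idea from appearance records~\cite{GH82} and from determinization~\cite{Safra88,Piterman07}; our update of lists is closest to the permutation method for limit-deterministic automata~\cite{EKRS17,HSD18}. What we believe to be new is the use of such lists on the ordinals of a model, together with the choice of lexicographically least representatives.

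\section{The Coalgebraic \texorpdfstring{$\mu$}{mu}-Calculus}\label{sec:prelims}

We work in the setting of~\cite{HS24}, with arities written out.

\para{Coalgebras and modalities}
Fix a functor $F\colon\Set\to\Set$. A \emph{coalgebra} is a set~$C$ of \emph{states} with a map $\xi\colon C\to FC$. Fix also a set~$\Lambda$ of modalities with finite arities; propositional atoms count as nullary modalities. Each $r$-ary $\hearts\in\Lambda$ is interpreted by a \emph{monotone predicate lifting}. This is a family of maps $\sem{\hearts}_U\colon\Pow(U)^r\to\Pow(FU)$, monotone in every argument, such that
\[
  \sem{\hearts}_U(g^{-1}[B_1],\dots,g^{-1}[B_r])=(Fg)^{-1}[\sem{\hearts}_W(B_1,\dots,B_r)]
\]
for all $g\colon U\to W$ and $B_1,\dots,B_r\subseteq W$. Consequently, if $g[A_l]\subseteq B_l$ for $l=1,\dots,r$, then
\begin{equation}\label{eq:transfer}
  w\in\sem{\hearts}_U(A_1,\dots,A_r)\quad\text{implies}\quad Fg(w)\in\sem{\hearts}_W(B_1,\dots,B_r).
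\end{equation}

\para{Fixpoints}
By the Knaster--Tarski theorem, a monotone map $f\colon\Pow(C)\to\Pow(C)$ has a least fixpoint~$\mu f$, contained in every~$A$ with $f(A)\subseteq A$, and a greatest fixpoint~$\nu f$, containing every~$A$ with $A\subseteq f(A)$. For ordinals~$\alpha$, the \emph{approximants}
\[
  f^\alpha=\textstyle\bigcup_{\beta<\alpha}f(f^\beta)
\]
form an increasing chain of subsets of~$\mu f$. If~$\kappa$ has greater cardinality than~$C$, then $f^{\alpha+1}=f^\alpha$ for some $\alpha<\kappa$, and hence $f^\kappa=\mu f$.

\para{Syntax and semantics}
Formulae are generated by
\[
  \phi,\psi::=\bot\mid\top\mid\phi\land\psi\mid\phi\lor\psi\mid\hearts(\phi_1,\dots,\phi_r)\mid X\mid\mu X.\,\phi\mid\nu X.\,\phi,
\]
where~$X$ ranges over fixpoint variables. (The grammar in~\cite{HS24} also has negated variables, but these cannot occur in closed formulae.) We let~$\eta$ range over $\{\mu,\nu\}$ and write $\FV(\phi)$ for the set of free variables of~$\phi$. The \emph{length}~$|\phi|$ is the number of nodes in the syntax tree of~$\phi$. In the \emph{size} $\size(\phi)$, a modality~$\hearts$ is instead counted with the length $\size(\hearts)\ge1$ of its representation.

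Given a coalgebra $(C,\xi)$ and a valuation~$v$ assigning subsets of~$C$ to variables, the extension $\sem{\phi}_v\subseteq C$ is defined by the usual Boolean clauses and
\begin{align*}
  \sem{X}_v&=v(X),\\
  \sem{\hearts(\phi_1,\dots,\phi_r)}_v&=\xi^{-1}[\sem{\hearts}_C(\sem{\phi_1}_v,\dots,\sem{\phi_r}_v)],\\
  \sem{\eta X.\,\psi}_v&=\eta f\qquad\text{where } f(A)=\sem{\psi}_{v[X\mapsto A]}.
\end{align*}
We omit~$v$ for closed formulae. A closed formula is \emph{satisfiable} if its extension in some coalgebra is non-empty. \emph{From now on, $\chi$ is a fixed closed formula.}

\para{Closure}
The \emph{unfolding} of a closed formula $\pi=\eta X.\,\psi$ is $\pi'=\psi[\pi/X]$. The \emph{closure}~$\FL$ of~$\chi$ is the least set that contains~$\chi$ and is closed under unfolding and under taking arguments of $\land$, $\lor$ and modalities~\cite{Kozen83}. To compute it, label the syntax tree of~$\chi$ from the root downwards: the label of a node is the subformula at that node, with each free variable replaced by the label of its binder. The labels are exactly the elements of~$\FL$, and a node below~$p$ binders has a label of length at most $|\chi|^{p+1}$. Thus
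\[
  n:=|\FL|\le|\chi|,
\]
and~$\FL$ can be written out in exponential time. Let $\pi_1,\dots,\pi_m$ be the elements of~$\FL$ of the form $\eta X.\,\psi$, listed by non-decreasing length. Then
\begin{equation}\label{eq:order}
  \text{if $\pi_i$ is a proper subformula of $\pi_j$, then $i<j$.}
\end{equation}

\begin{defi}[One-step satisfiability {\cite[Definition~4.1]{HS24}}]\label{def:oss}
A \emph{one-step pair} $(\gamma,\Theta)$ over a finite set~$V$ consists of a set $\Theta\subseteq\Pow(V)$ and a finite set~$\gamma$ of expressions $\hearts(p_1,\dots,p_r)$ with $p_l\in V$, in which each element of~$V$ occurs exactly once. Put $\Theta_p=\{u\in\Theta\mid p\in u\}$. The pair is \emph{satisfiable} if there is $w\in F\Theta$ such that
\[
  w\in\sem{\hearts}_\Theta(\Theta_{p_1},\dots,\Theta_{p_r})\qquad\text{for all }\hearts(p_1,\dots,p_r)\in\gamma.
\]
The \emph{strict one-step satisfiability problem} asks whether a given pair is satisfiable. Its input size is taken to be just $\size(\gamma)$, the sum of the numbers $r+\size(\hearts)$ over all expressions in~$\gamma$.
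\end{defi}

\section{Types and Ranked Models}\label{sec:ranks}

We first replace the fixpoint semantics with local conditions. A \emph{rank} is an $m$-tuple $a=(a_1,\dots,a_m)$ of ordinals, called its \emph{entries}. We write $a\le b$ for the \emph{componentwise} order on ranks. For a partial map~$t$ from~$\FL$ to ranks, the statement $t(\phi)\le a$ includes that $t(\phi)$ is defined.

\begin{defi}[Types]\label{def:type}
A \emph{type} is a partial map~$t$ from~$\FL$ to ranks such that the following hold whenever $t(\phi)=a$.
\begin{itemize}
\item[(T1)] $\phi\neq\bot$.
\item[(T2)] If $\phi=\phi_1\land\phi_2$, then $t(\phi_1)\le a$ and $t(\phi_2)\le a$. If $\phi=\phi_1\lor\phi_2$, then $t(\phi_1)\le a$ or $t(\phi_2)\le a$.
\item[(T3)] If $\phi=\pi_j$, then $b=t(\pi_j')$ is defined and $b_i\le a_i$ for all $i<j$. If~$\pi_j$ is a least fixpoint, then moreover $b_j<a_j$.
\end{itemize}
\end{defi}

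\noindent These conditions only compare entries with each other. So if~$e$ is a strictly increasing ordinal-valued map defined on the entries of a type~$t$, then applying~$e$ to every entry yields a type again, which we denote by~$et$.

\begin{defi}[Ranked models]\label{def:ranked}
A \emph{typed set} is a set~$C$ with a type~$t_x$ for each $x\in C$. For a rank~$a$ and $\phi\in\FL$, we put
\[
  C_a(\phi)=\{x\in C\mid t_x(\phi)\le a\}.
\]
An element $w\in FC$ \emph{realizes} a type~$t$ if
\[
  w\in\sem{\hearts}_C\bigl(C_{t(\delta)}(\phi_1),\dots,C_{t(\delta)}(\phi_r)\bigr)
  \qquad\text{for all }\delta=\hearts(\phi_1,\dots,\phi_r)\in\dom t.
\]
A \emph{ranked model} of~$\chi$ is a coalgebra $(C,\xi)$ on a typed set such that $\xi(x)$ realizes~$t_x$ for every $x\in C$, and $\chi\in\dom t_x$ for some $x\in C$.
\end{defi}

\begin{exa}[Types]
Consider the unguarded formula $\chi=\nu X.\,(p\land\mu Y.\,(X\lor\Diamond Y))$, a relational version of the running example of~\cite{HS24}. Here $\pi_1=\chi$ and $\pi_2=\mu Y.\,(\chi\lor\Diamond Y)$. We obtain a type by giving rank $(0,1)$ to $p\land\pi_2$ and~$\pi_2$, and rank $(0,0)$ to $p$, $\chi\lor\Diamond\pi_2$ and~$\chi$. If we change $\nu X$ into $\mu X$, then no type has the corresponding domain, since the first entry would have to decrease around the cycle $\chi,\ p\land\pi_2,\ \pi_2,\ \chi\lor\Diamond\pi_2,\ \chi$.
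\end{exa}

In the next two proofs, all entries of the ranks~$a,b$ are bounded by a fixed ordinal~$\kappa$, and for $\beta\le\kappa$ we write
\[
  a[j{:}\beta]=(a_1,\dots,a_{j-1},\beta,\kappa,\dots,\kappa).
\]

\begin{lem}[Truth lemma]\label{lem:truth}
In a ranked model $(C,\xi)$, we have $x\in\sem{\chi}$ whenever $\chi\in\dom t_x$.
\end{lem}

\begin{proof}
Let~$\kappa$ bound the entries of all~$t_x$. We prove the following claim by induction on~$\phi$. The lemma is the case $\phi=\chi$, $a=(\kappa,\dots,\kappa)$.
\begin{quote}
Let $\rho\colon\FV(\phi)\to\{\pi_1,\dots,\pi_m\}$ be a substitution with $\phi\rho\in\FL$, let $a\in[0,\kappa]^m$, and let~$v$ be a valuation such that $C_{a[i:a_i]}(\pi_i)\subseteq v(Y)$ whenever $\rho(Y)=\pi_i$. Then $C_a(\phi\rho)\subseteq\sem{\phi}_v$.
\end{quote}
For variables, the claim holds because $a\le a[i{:}a_i]$. The Boolean cases follow from (T1) and (T2). If $\phi=\hearts(\phi_1,\dots,\phi_r)$ and $t_x(\phi\rho)=b\le a$, then $C_b(\phi_l\rho)\subseteq C_a(\phi_l\rho)\subseteq\sem{\phi_l}_v$ for all~$l$ by induction. Since $\xi(x)$ realizes~$t_x$ and $\sem{\hearts}$ is monotone, we get $x\in\sem{\phi}_v$.

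Now let $\phi=\eta X.\,\psi$, so that $\phi\rho=\pi_j$ for some~$j$. Put $f(A)=\sem{\psi}_{v[X\mapsto A]}$ and, for $\beta\le\kappa$,
\[
  A_\beta=C_{a[j:\beta]}(\pi_j),\qquad B_\beta=C_{a[j:\beta]}(\pi_j').
\]
Extending~$\rho$ by $X\mapsto\pi_j$ gives a substitution that turns~$\psi$ into~$\pi_j'$. Its restriction to $\FV(\psi)$, the rank $a[j{:}\beta]$ and the valuation $v[X\mapsto A_\beta]$ satisfy the hypothesis of the claim. For the variable~$X$, this is the definition of~$A_\beta$. For any other free variable~$Y$ of~$\psi$, the formula $\rho(Y)=\pi_i$ is a proper subformula of~$\pi_j$, so $i<j$ by~\eqref{eq:order}, and the condition on~$Y$ is the same as before. Hence $B_\beta\subseteq f(A_\beta)$ by induction.

If $\eta=\nu$, then (T3) gives $A_\kappa\subseteq B_\kappa\subseteq f(A_\kappa)$, so $A_\kappa\subseteq\nu f$. If $\eta=\mu$, then (T3) gives
\[
  A_\alpha\subseteq\textstyle\bigcup_{\beta<\alpha}B_\beta\subseteq\bigcup_{\beta<\alpha}f(A_\beta)\qquad(\alpha\le\kappa),
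\]
so $A_\alpha\subseteq f^\alpha\subseteq\mu f$ by induction on~$\alpha$. In both cases, $C_a(\pi_j)\subseteq A_\kappa\subseteq\sem{\phi}_v$.
\end{proof}

\begin{lem}[Ranking lemma]\label{lem:ranking}
If~$\chi$ is satisfiable, then~$\chi$ has a ranked model.
\end{lem}

\begin{proof}
Let $\sem{\chi}\neq\emptyset$ in $(C,\xi)$, and let~$\kappa$ have greater cardinality than~$C$. For $a\in[0,\kappa]^m$, define $\sem{\phi}^a_v$ by the same recursion as $\sem{\phi}_v$, with one exception: if~$\phi$ is a least fixpoint and equals~$\pi_j$, take the approximant~$f^{a_j}$ in place of~$\mu f$. The exception makes no difference when $a_j=\kappa$. As usual, $\sem{\phi}^a_v$ is monotone in~$v$ and depends only on the values of~$v$ on $\FV(\phi)$. It depends on~$a_i$ only if~$\pi_i$ is a subformula of~$\phi$.

We determine how these sets behave under unfolding. Let $\pi_j=\eta X.\,\psi$ and $b=a[j{:}\beta]$. For all~$\phi$ and~$v$, we have
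\begin{equation}\label{eq:subst}
  \sem{\phi[\pi_j/X]}^b_v=\sem{\phi}^b_{v[X\mapsto\sem{\pi_j}^b]},
\end{equation}
by induction on~$\phi$. Indeed, this is trivial if $\phi=X$ or $X\notin\FV(\phi)$. Otherwise,~$\phi$ is not closed and hence is none of the~$\pi_i$, and if $\phi[\pi_j/X]=\pi_i$, then $i>j$ by~\eqref{eq:order} and hence $b_i=\kappa$. So both sides are evaluated by the ordinary clause for the top connective of~$\phi$, and the inductive hypothesis applies.

By~\eqref{eq:order}, the map $f(A)=\sem{\psi}^a_{[X\mapsto A]}$ does not change when~$a$ is replaced with~$b$. So~\eqref{eq:subst} yields $\sem{\pi_j'}^b=f(\sem{\pi_j}^b)$, which equals $\nu f$ if $\eta=\nu$ and $f(f^\beta)$ if $\eta=\mu$. Therefore
\begin{equation}\label{eq:unfold}
  \sem{\pi_j}^a=
  \begin{cases}
    \sem{\pi_j'}^{a[j:\kappa]}&\text{if }\eta=\nu,\\[2pt]
    \bigcup_{\beta<a_j}\sem{\pi_j'}^{a[j:\beta]}&\text{if }\eta=\mu.
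  \end{cases}
\end{equation}

For $a\in[0,\kappa]^m$, let~$\bar a$ be the rank whose $i$-th entry is the ordinal position of $(a_1,\dots,a_i)$ in the lexicographic well-order on $[0,\kappa]^i$. If~$a$ is lexicographically at most~$b$, then the same holds for their prefixes, so $\bar a\le\bar b$. For $x\in C$ and $\phi\in\FL$, put $t_x(\phi)=\bar a$ for the lexicographically least~$a$ with $x\in\sem{\phi}^a$, and leave $t_x(\phi)$ undefined if there is no such~$a$. Then for all $b\in[0,\kappa]^m$,
\begin{equation}\label{eq:least}
  x\in\sem{\phi}^b\quad\text{implies}\quad t_x(\phi)\le\bar b.
\end{equation}

To check the conditions on a ranked model, let $t_x(\phi)=\bar a$, where $x\in\sem{\phi}^a$. Condition (T1) is clear, and (T2) follows from~\eqref{eq:least}. If $\phi=\pi_j$, then by~\eqref{eq:unfold} and~\eqref{eq:least} we have $t_x(\pi_j')\le\bar b$ for some $b=a[j{:}\beta]$, where $\beta<a_j$ if~$\pi_j$ is a least fixpoint. This proves (T3), since $\bar b_i=\bar a_i$ for $i<j$, and $\beta<a_j$ implies $\bar b_j<\bar a_j$. If $\phi=\hearts(\phi_1,\dots,\phi_r)$, then $\xi(x)\in\sem{\hearts}_C(\sem{\phi_1}^a,\dots,\sem{\phi_r}^a)$, and $\sem{\phi_l}^a\subseteq C_{\bar a}(\phi_l)$ by~\eqref{eq:least}. By monotonicity, $\xi(x)$ thus realizes~$t_x$. Finally, $\chi\in\dom t_x$ for every $x\in\sem{\chi}=\sem{\chi}^{(\kappa,\dots,\kappa)}$.
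\end{proof}

\section{Small Ranks}\label{sec:compression}

We now come to the main step. Put
\[
  d=nm+1,\qquad N=2^nd^{2d},
\]
and fix a ranked model $(C,\xi)$. We will construct from it a ranked model in which all entries are at most~$N$. For $x\in C$, let~$R_x$ consist of~$0$ and all entries of the ranks $t_x(\phi)$, so that $|R_x|\le d$.

\begin{defi}[Records and representatives]\label{def:records}
A \emph{record} is a pair $(x,\sigma)$ where $x\in C$ and~$\sigma$ lists the elements of~$R_x$ without repetition, in any order. Records $(x,\sigma)$ and $(y,\tau)$ are \emph{similar} if there is an order isomorphism $\iota\colon R_x\to R_y$ such that $t_y=\iota t_x$ and $\tau=\iota\sigma$. The lists in one similarity class have equal length, so we can choose from each class a \emph{representative} whose list is lexicographically least. We write~$Q$ for the set of representatives, and put $R_q=R_x$ for $q=(x,\sigma)\in Q$.
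\end{defi}

\noindent To count the classes, rename the elements of~$R_x$ into $0,\dots,|R_x|-1$, preserving their order. The renamed type and list determine the class of $(x,\sigma)$. There are at most $2^nd^{nm}$ renamed types. Each of them determines~$|R_x|$ and thus leaves at most $d!\le d^d$ possible lists. Hence
\begin{equation}\label{eq:count}
  |Q|\cdot d\le N.
\end{equation}

Next, we specify how a representative views the states of~$C$ as representatives again. One should think of lists as being ordered by age, with the oldest element first.

\begin{defi}[Steps]\label{def:steps}
Let $q=(x,\sigma)\in Q$ and $y\in C$. For an ordinal~$\alpha$, let
\[
  \rd{\alpha}=\max\{\beta\in R_y\mid\beta\le\alpha\},
\]
which exists since $0\in R_y$. Form a list~$\tau$ as follows: replace every element~$\alpha$ of~$\sigma$ with~$\rd{\alpha}$, keep only the first occurrence of each value, and append the missing elements of~$R_y$ in increasing order. Let $q'=(y',\tau')$ be the representative of the record $(y,\tau)$, with isomorphism $\iota\colon R_y\to R_{y'}$. We put $g_q(y)=q'$, and call the monotone map
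\[
  h\colon R_q\to R_{q'},\qquad h(\alpha)=\iota(\rd{\alpha}),
\]
a \emph{step} from~$q$ to~$q'$. A \emph{path map} from one representative to another is the composite of a finite, possibly empty, sequence of consecutive steps leading from the first to the second.
\end{defi}

\begin{exa}[Steps]
Let $\sigma=(7,0,9,4)$ and $R_y=\{0,2,4,6\}$. Rounding down gives $(6,0,6,4)$, so $\tau=(6,0,4,2)$. If the representative of $(y,\tau)$ has the list $\tau'=(5,0,4,3)$, then the step maps $0,4,7,9$ to $0,4,5,5$, respectively.
\end{exa}

\noindent A single step may increase an ordinal, because~$\iota$ may do so. A cycle of steps cannot:

\begin{lem}[Cycle lemma]\label{lem:cycle}
If~$H$ is a path map from~$q$ to~$q$, then $H(\beta)\le\beta$ for all $\beta\in R_q$.
\end{lem}

\begin{proof}
The \emph{key} of $\alpha\in R_x$ in a record $(x,\sigma)$ is the prefix of~$\sigma$ that ends in~$\alpha$. We order keys by length, and keys of equal length lexicographically. We claim that for every step~$h$ and every~$\alpha$ in its domain,
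\begin{itemize}
\item[$(*)$] the key of $h(\alpha)$ is at most the key of~$\alpha$, and if the two keys are equal, then $h(\beta)<h(\alpha)$ for all $\beta<\alpha$ in the domain of~$h$.
\end{itemize}
In the notation of Definition~\ref{def:steps}, let~$K_0$ be the key of~$\alpha$ in $(x,\sigma)$, let~$K_1$ be the key of~$\rd{\alpha}$ in $(y,\tau)$, and let~$K_2$ be the key of $h(\alpha)$ in $(y',\tau')$. The key~$K_1$ arises from~$K_0$ by rounding all elements down and deleting some or none of them, so $K_1\le K_0$. The keys~$K_1$ and~$K_2$ are prefixes of equal length of~$\tau$ and $\tau'=\iota\tau$, so $K_2\le K_1$ by the choice of representatives. If $K_2=K_0$, then $K_1=K_0$, and comparing last elements gives $\rd{\alpha}=\alpha$. For $\beta<\alpha$, we then have $\rd{\beta}\le\beta<\rd{\alpha}$ and hence $h(\beta)<h(\alpha)$. This proves~$(*)$.

Now suppose that the lemma fails. Let $\beta\in R_q$ be largest with $H(\beta)>\beta$, and put $\alpha=H(\beta)$. Then $H(\alpha)\ge H(\beta)=\alpha$ by monotonicity, so $H(\alpha)=\alpha$ by maximality of~$\beta$. Follow~$\alpha$ along the steps that make up~$H$. By~$(*)$ its key never increases, and in the end it returns to its initial value, so it is constant. By~$(*)$ again, the image of~$\beta$ stays strictly below that of~$\alpha$ after every step. Thus $H(\beta)<H(\alpha)=\alpha$, a contradiction.
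\end{proof}

\begin{lem}[Small ranks]\label{lem:small}
If~$\chi$ has a ranked model, then it has one with at most~$N$ states in which all entries of ranks lie in $\{0,\dots,N\}$.
\end{lem}

\begin{proof}
For $q\in Q$ and $\alpha\in R_q$, let $e_q(\alpha)$ be the cardinality of the set
\[
  E_q(\alpha)=\{(p,\beta)\mid p\in Q,\ \beta\in R_p,\ \beta\le H(\alpha)\text{ for some path map $H$ from $q$ to $p$}\}.
\]
By~\eqref{eq:count}, $e_q(\alpha)\le N$. If $\beta<\alpha$ in~$R_q$, then $E_q(\beta)\subseteq E_q(\alpha)$ because path maps are monotone. The pair $(q,\alpha)$ lies in $E_q(\alpha)$, but by Lemma~\ref{lem:cycle} not in $E_q(\beta)$. So~$e_q$ is strictly increasing. Moreover, for every step~$h$ from~$q$ to~$q'$ we have $E_{q'}(h(\alpha))\subseteq E_q(\alpha)$, and hence
\begin{equation}\label{eq:step}
  e_{q'}(h(\alpha))\le e_q(\alpha).
\end{equation}

We equip~$Q$ with types~$s_q$ and a coalgebra structure~$\zeta$ by putting
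\[
  s_q=e_qt_x,\qquad\zeta(q)=Fg_q(\xi(x))\qquad\text{for }q=(x,\sigma)\in Q,
\]
with $g_q\colon C\to Q$ as in Definition~\ref{def:steps}. Each~$s_q$ is a type because~$e_q$ is strictly increasing. The types of similar records have the same domain, so $\chi\in\dom s_q$ for some~$q$.

It remains to show that $\zeta(q)$ realizes~$s_q$. Since $\xi(x)$ realizes~$t_x$, it suffices by~\eqref{eq:transfer} to show that
\[
  g_q[C_{t_x(\delta)}(\phi)]\subseteq Q_{s_q(\delta)}(\phi)\qquad\text{for all $\delta\in\dom t_x$ and $\phi\in\FL$}.
\]
So let $a=t_x(\delta)$, let $y\in C$ satisfy $t_y(\phi)=b\le a$, and let $q'=g_q(y)$, $\iota$ and~$h$ be as in Definition~\ref{def:steps}. Then $s_{q'}=e_{q'}\iota t_y$ is defined on~$\phi$. For each~$i$, we have $b_i\in R_y$ and $b_i\le a_i$, so $b_i\le\rd{a_i}$ and thus $\iota(b_i)\le h(a_i)$. By~\eqref{eq:step},
\[
  s_{q'}(\phi)_i=e_{q'}(\iota(b_i))\le e_{q'}(h(a_i))\le e_q(a_i)=s_q(\delta)_i.
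\]
That is, $q'\in Q_{s_q(\delta)}(\phi)$.
\end{proof}

\noindent Lemmas~\ref{lem:truth}, \ref{lem:ranking} and~\ref{lem:small} together yield an exponential model property (cf.~\cite{CKP11,FLV10,HS24}):

\begin{cor}[Small models]\label{cor:smp}
If~$\chi$ is satisfiable, then it is satisfiable in a coalgebra with at most $N\in2^{\lO(n^2\log n)}$ states.
\end{cor}

\section{Type Elimination for the Coalgebraic \texorpdfstring{$\mu$}{mu}-Calculus}\label{sec:alg}

We search for a ranked model with small ranks using one-step satisfiability tests. Given a type~$t$ and a finite typed set~$S$, let~$V_t$ contain variables $p_{\delta,1},\dots,p_{\delta,r}$ for each $\delta=\hearts(\phi_1,\dots,\phi_r)\in\dom t$. With~$\delta$ ranging over these formulae, put
\begin{align*}
  \gamma_t&=\{\hearts(p_{\delta,1},\dots,p_{\delta,r})\mid\delta=\hearts(\phi_1,\dots,\phi_r)\},\\
  u(x)&=\{p_{\delta,l}\mid\delta=\hearts(\phi_1,\dots,\phi_r),\ x\in S_{t(\delta)}(\phi_l)\}\qquad(x\in S),\\
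  \Theta^{t,S}&=\{u(x)\mid x\in S\}.
\end{align*}
Then $(\gamma_t,\Theta^{t,S})$ is a one-step pair over~$V_t$. Distinct formulae~$\delta$ label distinct modal nodes in the syntax tree of~$\chi$, so $\size(\gamma_t)\le2\,\size(\chi)$, however large~$S$ is.

\begin{lem}[Realizability]\label{lem:onestep}
Some element of~$FS$ realizes~$t$ iff $(\gamma_t,\Theta^{t,S})$ is satisfiable.
\end{lem}

\begin{proof}
Write $\Theta=\Theta^{t,S}$. The map $u\colon S\to\Theta$ is surjective, and $S_{t(\delta)}(\phi_l)=u^{-1}[\Theta_{p_{\delta,l}}]$. So~$u$ maps $S_{t(\delta)}(\phi_l)$ into $\Theta_{p_{\delta,l}}$, and any right inverse of~$u$ maps $\Theta_{p_{\delta,l}}$ into $S_{t(\delta)}(\phi_l)$. The two implications follow by applying~\eqref{eq:transfer} to these two maps.
\end{proof}

Let~$T$ be the set of all types with entries in $\{0,\dots,N\}$. We view subsets of~$T$ as typed sets in which every element is its own type.

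\begin{alg}[Type elimination]
Start with $S=T$.
\begin{enumerate}
\item As long as there is $t\in S$ such that $(\gamma_t,\Theta^{t,S})$ is unsatisfiable, remove one such~$t$ from~$S$.
\item Accept iff $\chi\in\dom t$ for some $t\in S$.
\end{enumerate}
\end{alg}

\begin{lem}[Correctness]\label{lem:correct}
The algorithm accepts iff~$\chi$ is satisfiable.
\end{lem}

\begin{proof}
Suppose that the algorithm accepts, with final set~$S$. By Lemma~\ref{lem:onestep}, we can pick for each $t\in S$ an element $\xi(t)\in FS$ that realizes~$t$. Then $(S,\xi)$ is a ranked model, so~$\chi$ is satisfiable by Lemma~\ref{lem:truth}.

Conversely, let~$\chi$ be satisfiable. By Lemmas~\ref{lem:ranking} and~\ref{lem:small}, there is a ranked model $(C,\xi)$ with $t_x\in T$ for all $x\in C$. As long as~$S$ contains all~$t_x$, the map $g\colon C\to S$, $g(x)=t_x$, takes each set $C_a(\phi)$ into $S_a(\phi)$. By~\eqref{eq:transfer}, $Fg(\xi(x))$ then realizes~$t_x$. So by Lemma~\ref{lem:onestep}, no~$t_x$ is ever removed, and the algorithm accepts.
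\end{proof}

\begin{thm}[Exponential-time upper bound {\cite[Theorem~6.5]{HS24}}]\label{thm:exptime}
Let~$F$ be a set functor, and let~$\Lambda$ be a set of modalities interpreted by monotone predicate liftings for~$F$. If the strict one-step satisfiability problem is in \ExpTime, then satisfiability of closed formulae of the coalgebraic $\mu$-calculus over~$\Lambda$, guarded or not, is in \ExpTime.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:correct}, it remains to bound the running time. Let $z=\size(\chi)$, so that $m\le n\le z$. The closure and the list $\pi_1,\dots,\pi_m$ can be computed in time exponential in~$z$. The number of partial maps from~$\FL$ to $\{0,\dots,N\}^m$ is at most
\[
  M=2^n(N+1)^{nm}\in2^{\lO(n^4\log n)},
\]
and we obtain~$T$ by checking (T1)--(T3) for each of them. The algorithm removes at most~$M$ types, and each search for a removable type takes at most~$M$ one-step satisfiability tests. The pair for each test can be constructed in time polynomial in~$M$ and~$z$. Its input size in the sense of Definition~\ref{def:oss} is at most~$2z$, so by hypothesis the test takes time at most $2^{P(z)}$ for a fixed polynomial~$P$. The total time is therefore exponential in a polynomial in~$z$.
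\end{proof}

\begin{rem}[Instances]
The hypothesis of the theorem is verified in~\cite[Example~4.3]{HS24} for the relational, monotone, graded and probabilistic $\mu$-calculi, and for the extensions of the last two with the polynomial modalities defined there. Those arguments concern only one-step pairs, so they combine with the present proof without change.
\end{rem}

\begin{rem}[Comparison of bounds]\label{rem:bounds}
For formulae of length~$\ell$ and alternation depth $k\ge1$, Hausmann and Schr\"oder bound both the model size and the number of one-step tests by $2^{\lO(\ell k\log\ell)}$~\cite[Corollary~5.6, Lemma~6.4]{HS24}, and their algorithm may stop before it has explored its whole search space. Our bounds are $2^{\lO(n^2\log n)}$ and $2^{\lO(n^4\log n)}$, respectively, for closure size~$n$, and our algorithm generates all small types at the outset.
\end{rem}

\section{Conclusion}

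We have given an elementary proof that a coalgebraic $\mu$-calculus has its satisfiability problem in \ExpTime{} whenever its strict one-step satisfiability problem is in \ExpTime. The work usually done by determinization and game solving is done here by the choice of lexicographically least records and the cycle lemma. Unguarded formulae need no separate treatment, and the coalgebraic structure enters only through the implication~\eqref{eq:transfer}. We leave open whether the selection argument can be turned into an equally simple algorithm that matches the running time of the game-based one.

\begin{thebibliography}{EKRS17}

\bibitem[BA10]{BenAmram10}
A.~M. Ben-Amram.
Size-change termination, monotonicity constraints and ranking functions.
\emph{Log. Methods Comput. Sci.}, 6(3), 2010. arXiv:1005.0253.

\bibitem[CKP11]{CKP11}
C.~C\^irstea, C.~Kupke, and D.~Pattinson.
EXPTIME tableaux for the coalgebraic $\mu$-calculus.
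\emph{Log. Methods Comput. Sci.}, 7(3:03), 2011.

\bibitem[EKRS17]{EKRS17}
J.~Esparza, J.~K\v{r}et\'insk\'y, J.-F. Raskin, and S.~Sickert.
From LTL and limit-deterministic B\"uchi automata to deterministic parity automata.
In \emph{TACAS 2017}. Springer, 2017.

\bibitem[FLV10]{FLV10}
G.~Fontaine, R.~Leal, and Y.~Venema.
Automata for coalgebras: an approach using predicate liftings.
In \emph{ICALP 2010, Part II}, pages 381--392. Springer, 2010.

\bibitem[GH82]{GH82}
Y.~Gurevich and L.~Harrington.
Trees, automata, and games.
In \emph{STOC 1982}, pages 60--65. ACM, 1982.

\bibitem[HP22]{HP22}
D.~Hausmann and N.~Piterman.
A survey on satisfiability checking for the $\mu$-calculus through tree automata.
arXiv:2207.00517, 2022.

\bibitem[HS19]{HS19}
D.~Hausmann and L.~Schr\"oder.
Optimal satisfiability checking for arithmetic $\mu$-calculi.
In \emph{FoSSaCS 2019}. Springer, 2019. arXiv:1901.04893.

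\bibitem[HS24]{HS24}
D.~Hausmann and L.~Schr\"oder.
Coalgebraic satisfiability checking for arithmetic $\mu$-calculi.
\emph{Log. Methods Comput. Sci.}, 20(3:9), 2024. arXiv:2212.11055.

\bibitem[HSD18]{HSD18}
D.~Hausmann, L.~Schr\"oder, and H.-P. Deifel.
Permutation games for the weakly aconjunctive $\mu$-calculus.
In \emph{TACAS 2018}. Springer, 2018.

\bibitem[Jur00]{Jurdzinski00}
M.~Jurdzi\'nski.
Small progress measures for solving parity games.
In \emph{STACS 2000}, pages 290--301. Springer, 2000.

\bibitem[Koz83]{Kozen83}
D.~Kozen.
Results on the propositional $\mu$-calculus.
\emph{Theor. Comput. Sci.}, 27:333--354, 1983.

\bibitem[Koz88]{Kozen88}
D.~Kozen.
A finite model theorem for the propositional $\mu$-calculus.
\emph{Studia Logica}, 47(3):233--241, 1988.

\bibitem[KPS22]{KPS22}
C.~Kupke, D.~Pattinson, and L.~Schr\"oder.
Coalgebraic reasoning with global assumptions in arithmetic modal logics.
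\emph{ACM Trans. Comput. Log.}, 23(2), 2022.

\bibitem[KV05]{KV05}
O.~Kupferman and M.~Y. Vardi.
Safraless decision procedures.
In \emph{FOCS 2005}, pages 531--540. IEEE, 2005.

\bibitem[Pit07]{Piterman07}
N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity automata.
\emph{Log. Methods Comput. Sci.}, 3(3), 2007.

\bibitem[Pra79]{Pratt79}
V.~R. Pratt.
Models of program logics.
In \emph{FOCS 1979}, pages 115--122. IEEE, 1979.

\bibitem[Saf88]{Safra88}
S.~Safra.
On the complexity of $\omega$-automata.
In \emph{FOCS 1988}, pages 319--327. IEEE, 1988.

\bibitem[SE89]{SE89}
R.~S. Streett and E.~A. Emerson.
An automata theoretic decision procedure for the propositional mu-calculus.
\emph{Inf. Comput.}, 81(3):249--264, 1989.

\bibitem[Sti13]{Stirling13}
C.~Stirling.
A proof system with names for modal mu-calculus.
\emph{EPTCS}, 129:18--29, 2013. arXiv:1309.5129.

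\end{thebibliography}
\end{document}
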